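# When are the Pareto-optimal classifiers translations of each other? Free thresholds in ordinal regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The ordinal classifiers that are Pareto-optimal for the upgrading and downgrading margins are obtained by translating the thresholds of the optimal solutions of one Support Vector Machine. With three or more ranks, this machine may leave some thresholds undetermined, and each of them adds a dimension to the Pareto set. We ask how often this happens. For large noiseless samples with $p$ predictors and $R$ ranks, and for any norm, the answer is governed by a coupon collector's problem. If the true score is equally dense at all cut points, the Pareto set reduces to a single family of translations at $p$ of order $R\log R$, whatever the density of the remaining predictors. If these are Gaussian, the transition is at $p=R(\log R+\frac12\log\log R+O(1))$, and the number of extra dimensions has an explicit Poisson limit. For a Gaussian score cut into equally frequent ranks, the order becomes $R^2/\sqrt{\log R}$. For Gaussian predictors and $R=o(p)$ we also find the limiting upgrading and downgrading errors of all Pareto-optimal classifiers. The translation of least expected cost is Pareto-optimal only if the two error costs differ by a factor below $2.82\ldots$

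**Keywords** Multiobjective optimization · Support Vector Machines · Ordinal regression · Random linear programs · Phase transitions

## 1 Introduction

An ordinal classifier assigns one of $R$ ranks to an object by comparing a score with $R-1$ thresholds. It can err by upgrading the object or by downgrading it, and the relative cost of the two errors is often hard to specify. Carrizosa and Martin-Barragan (2011) therefore attach a margin to each kind of error and maximize both margins at once. They prove that the Pareto-optimal classifiers are obtained from the optimal solutions of one Support Vector Machine (SVM) by adding a common number to all thresholds.

For the Euclidean norm they also state that this SVM has a unique solution, so that one parameter runs through the whole Pareto set. The score is indeed unique, but the thresholds need not be when $R\ge3$. A threshold that touches no support vector can be moved on its own without harming either margin. It is then natural to ask whether the one-parameter description is the rule or the exception: *what is the dimension of the Pareto set for typical data?*

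We answer this question for ranks obtained by cutting a linear score, with the sample size tending to infinity first. The thresholds behave much like coupons, of which about $p$ are drawn, each with probability proportional to the density of the score at its cut point. The one-parameter description holds when the collection is complete. We prove this comparison up to absolute constants for arbitrary distributions and norms. For Gaussian predictors and equal weights we obtain the exact limit law, which differs from that of the classical collector (Erdős and Rényi 1961) by a $\log\log$ term. The same analysis gives the errors along the Pareto set.

Section 2 recalls the biobjective problem and discusses earlier work. Section 3 reduces the question to a linear program with Poisson constraints. Section 4 treats general distributions and Sect. 5 the Gaussian case. Examples and conclusions follow in Sects. 6 and 7, and the proofs are collected in an Appendix.

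## 2 Free thresholds. Review of the literature

Put $k=R-1$. Let $I^c\neq\emptyset$ be the set of training objects of rank $c$, and let $x^u\in\mathbb R^p$ be the predictor vector of object $u$. A classifier $(\omega,\beta)$ assigns rank $c$ to $x$ if $\beta^{c-1}\le\omega^\top x<\beta^c$, where $\beta^0=-\infty$ and $\beta^R=+\infty$. Given a norm $\|\cdot\|$, its upgrading and downgrading margins are

$$\rho_+=\min_{c\le k}\ \min_{u\in I^c}\frac{\beta^c-\omega^\top x^u}{\|\omega\|},\qquad \rho_-=\min_{c\le k}\ \min_{u\in I^{c+1}}\frac{\omega^\top x^u-\beta^c}{\|\omega\|}.$$

The biobjective problem maximizes $(\rho_+,\rho_-)$ subject to both being positive. By Corollary 8 of Carrizosa and Martin-Barragan (2011), its Pareto-optimal solutions are the positive multiples of

$$(\omega,\beta^1+\Lambda,\dots,\beta^k+\Lambda),\qquad -1<\Lambda<1,\tag{1}$$

where $(\omega,\beta)$ is any optimal solution of

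$$\begin{array}{lll}\min&\|\omega\|\\ \text{s.t.:}&\omega^\top x^u\le\beta^c-1&\forall u\in I^c,\ c=1,\dots,k\\ &\omega^\top x^u\ge\beta^c+1&\forall u\in I^{c+1},\ c=1,\dots,k.\end{array}\tag{2}$$

For the Euclidean norm, (2) is the separable case of the models of Shashua and Levin (2003) and Chu and Keerthi (2007).

**Example 1** Take three objects on the line, at $0$, $2$ and $10$, with ranks 1, 2 and 3. Then (2) gives $\omega=1$ and $\beta^1=1$, and every $\beta^2\in[3,9]$ is optimal. Up to scaling, the Pareto set is two-dimensional.

**Definition 2** Let $g_c(\omega)=\min_{u\in I^{c+1}}\omega^\top x^u-\max_{u\in I^c}\omega^\top x^u$, and suppose that the optimal $\omega$ in (2) is unique. Threshold $c$ is *pinned* if $g_c(\omega)=2$, and *free* if $g_c(\omega)>2$.

At least one threshold is pinned. Hence, up to scaling, the dimension of the Pareto set is one plus the number of free thresholds.

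Cardoso (2006) already observed that (2) can leave a threshold undetermined. Burges and Crisp (2000) characterize uniqueness for binary classification and for regression. These results concern a fixed training set, and we know of no estimate of how often free thresholds occur.

The closest probabilistic results concern the event that every *object* is a support vector of a binary SVM. For $n$ isotropic Gaussian objects, it has a transition at $p\sim2n\log n$ (Hsu et al. 2021; Ardeshir et al. 2021). In our setting $n$ is much larger than $p$, and almost no object is a support vector.

The total error of the binary maximum margin classifier on noiseless Gaussian data is about $0.50\,p/n$ for large $n/p$. This was found by methods of statistical physics (Opper et al. 1990; Engel and Van den Broeck 2001), and a rigorous high-dimensional theory is given by Montanari et al. (2019). Lyu et al. (2025) analyze the translation of a single threshold for Gaussian mixtures. Here the number of unpenalized thresholds may grow, and we must decide whether even one of them is free.

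## 3 Large training sets

Let $p,k\ge2$. The $n$ training objects are independent copies of $x=(s,z)\in\mathbb R\times\mathbb R^{p-1}$, under the following assumptions.

- There are cut points $\tau_1<\dots<\tau_k$, and the rank is $c$ when $\tau_{c-1}\le s<\tau_c$, with $\tau_0=-\infty$ and $\tau_R=+\infty$.
- The score $s$ has a bounded density $f$, continuous and positive at the cut points.
- The vector $z$ is independent of $s$. Its law $\nu$ has a density and a finite mean, which we take to be zero.

Since the norm is arbitrary, invertible affine images of this model are covered too. They include every nondegenerate Gaussian vector ranked by a linear score. We write $|\cdot|$ for the Euclidean norm and put

$$q_c=\frac{f(\tau_c)}{\sum_jf(\tau_j)},\qquad N=n\sum_jf(\tau_j),\qquad d=p+k.$$

We call the $q_c$ the *weights*.

Only objects at distance of order $1/N$ from a cut point matter, so we magnify these distances. Let $\Pi$ be a Poisson process of points

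$$(c_i,y_i,a_i,z_i)\in\{1,\dots,k\}\times\{-1,1\}\times(0,\infty)\times\mathbb R^{p-1},$$

with intensity $q_c\,da\,\nu(dz)$ on each *side* $(c,y)$. The two sides with index $c$ form *block* $c$. Consider the following program in the $d$ variables $(v,b,t)\in\mathbb R^{p-1}\times\mathbb R^k\times\mathbb R$:

$$\max\ t\qquad\text{s.t.:}\quad a_i+y_i(v^\top z_i-b_{c_i})\ge t\quad\forall i.\tag{3}$$

Poisson limits of this type are familiar for linear programming estimators (Knight 2001).

Let $A_c^\pm(v)$ be the minimum of $a_i\pm v^\top z_i$ over side $(c,\pm1)$, and let $h_c=A_c^++A_c^-$. The constraints of block $c$ read $t-A_c^-(v)\le b_c\le A_c^+(v)-t$. Thus (3) amounts to maximizing $\frac12\min_ch_c(v)$.

**Proposition 3**

*(i) Almost surely, (3) has an optimal value $\hat t>0$ and a unique optimal $\hat v$. At most $p$ blocks satisfy $h_c(\hat v)=2\hat t$.*

*(ii) The training sets can be coupled with $\Pi$ so that, for any fixed norm and with probability tending to one as $n\to\infty$, the optimal solutions of (2) are exactly*

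$$\omega=(N,\hat v)/\hat t,\qquad\beta^c=(N\tau_c+b_c)/\hat t,$$

*where $(\hat v,b,\hat t)$ is optimal for (3).*

The proof is given in Appendix A.1.

In particular, any two norms give the same Pareto set with probability tending to one. Call block $c$ *free* if $h_c(\hat v)>2\hat t$, and let $F$ be the number of free blocks. Then the dimension of the Pareto set converges in distribution to $1+F$, and

$$\lim_{n\to\infty}\mathbb P(\text{all Pareto-optimal classifiers are translations of each other})=\mathbb P(F=0).$$

All limits in $p$ and $k$ below are taken after this limit in $n$.

For fixed $(v,b,t)$, the expected number of violated constraints in block $c$ is $q_c\,m(v,t;b_c)$, where

$$m(v,t;b)=\mathbb E(t+b-v^\top z)_++\mathbb E(t-b+v^\top z)_+\qquad(b\in\mathbb R).$$

Put $m_*(v,t)=\min_bm(v,t;b)$, and let $\hat b_c=A_c^+(\hat v)-\hat t$ be the largest optimal value of $b_c$.

**Lemma 4** *The variable $M=\sum_cq_c\,m(\hat v,\hat t;\hat b_c)$ has the Gamma distribution with shape $d$ and scale one.*

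This is an instance of the Gamma-type laws for Poisson processes (Møller and Zuyev 1996). A direct proof is given in Appendix A.2. The proofs of Proposition 3(i) and Lemma 4 apply to any $k\ge1$ and any positive weights, so both remain valid when blocks are deleted.

## 4 Dimension of the Pareto set. The general case

For a proper subset $J$ of the blocks, let $(v^J,t^J)$ be the optimal pair after deleting them. For fixed $(v,t)$, let $\pi_c(v,t)=\mathbb P(h_c(v)>2t)$. The next lemma applies to whole blocks the deletion argument familiar from sampling lemmas in linear programming (Gärtner and Welzl 2001).

**Lemma 5** *For every measurable $\psi\ge0$,*

$$\mathbb E\big[\psi(\hat v,\hat t);\ \text{all blocks in }J\text{ are free}\big]=\mathbb E\Big[\psi(v^J,t^J)\prod_{c\in J}\pi_c(v^J,t^J)\Big].\tag{4}$$

*Moreover,*

$$\pi_c(v,t)=q_c\int_{\mathbb R}\mathbb P(v^\top z<t+b)\,e^{-q_cm(v,t;b)}\,db,\tag{5}$$

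$$e^{-q_cm_*(v,t)}\le\pi_c(v,t)\le\big(1+q_cm_*(v,t)\big)e^{-q_cm_*(v,t)}.\tag{6}$$

The proof is given in Appendix A.3.

Lemma 4 bounds $m_*$ from above. A lower bound is harder, because the fitted $\hat b_c$ need not be close to a minimizer of $m$. The following lemma supplies one that is uniform in $\nu$.

**Lemma 6** *There is an absolute constant $\varepsilon_0>0$ such that*

$$\mathbb P\big(m_*(\hat v,\hat t)\le\varepsilon_0p/2\big)\le3\cdot4^ke^{-p/160}.$$

The proof is given in Appendix A.4.

**Theorem 7** (Comparison with the coupon collector) *There is an absolute constant $\varepsilon>0$ with the following properties.*

*(i) For every $\nu$, all weights and every $c$,*

$$(1-q_c)^{p+k-1}\ \le\ \mathbb P(c\text{ is free})\ \le\ 5e^{-\varepsilon pq_c},$$

*where the upper bound assumes $p\ge500k$.*

*(ii) Along any sequence of models,*

$$\sum_ce^{-(p+k)q_c}\to\infty\ \Longrightarrow\ \mathbb P(F=0)\to0,\qquad\sum_ce^{-\varepsilon pq_c}\to0\ \Longrightarrow\ \mathbb P(F=0)\to1.$$

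The proof is given in Appendix A.5.

The lower bound in (i) is exactly the probability of missing coupon $c$ in $p+k-1$ draws. Equal weights arise, for instance, when $s$ is uniform, and then (ii) gives the following.

**Corollary 8** *Let $q_c=1/k$ for all $c$, let $k\to\infty$, and let $\nu$ vary arbitrarily. If $p/k-\log k\to-\infty$, then $\mathbb P(F=0)\to0$. If $p\ge(2/\varepsilon)k\log k$, then $\mathbb P(F=0)\to1$.*

## 5 The Gaussian case: the exact transition and the errors

In this section $z$ is Gaussian. After a linear change of variables we may take it to be standard. Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$, and let

$$\Psi(x)=\mathbb E(x+Z)_+=x\Phi(x)+\varphi(x).$$

Define $\kappa>0$, $\sigma_*$ and $t_*$ by

$$\kappa^3\Phi(\kappa)=(1-\kappa^2)\varphi(\kappa),\qquad\sigma_*=\frac1{2\Psi(\kappa)},\qquad t_*=\kappa\sigma_*.$$

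Numerically, $\kappa\approx0.639$, $\sigma_*\approx0.627$ and $t_*\approx0.401$.

**Lemma 9** *Let $p\to\infty$ with $k=o(p)$. The following limits hold in probability.*

*(i) For arbitrary weights, $|\hat v|/p\to\sigma_*$ and $\hat t/p\to t_*$. Also $\sum_cq_c|b_c|/p\to0$, uniformly over the optimal $b$.*

*(ii) If the weights are equal and $p=o(k^2)$, then*

$$\frac{m_*(\hat v,\hat t)-p}{k}\to1-\sigma_*\varphi(\kappa).$$

The proof is given in Appendix A.6. The precision of (ii) is needed because $m_*/k$ appears in an exponent.

**Theorem 10** (Limit law of the dimension) *Let $z$ be Gaussian and the weights equal. Suppose that $k\to\infty$ and*

$$\frac pk-\log k-\frac12\log\log k\to x\in\mathbb R.$$

*Then $F$ converges in distribution to a Poisson variable with mean $K_0e^{-x}$, where*

$$K_0=\Phi(\kappa)\sqrt{\frac{\pi\sigma_*}{\varphi(\kappa)}}\;e^{\sigma_*\varphi(\kappa)-1}\approx0.82.$$

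*In particular, $\mathbb P(F=0)\to\exp(-K_0e^{-x})$.*

The proof is given in Appendix A.7.

Free thresholds may thus be present even when $k=o(p)$. In that range, however, they do not affect the errors to first order. Let $U$ and $D$ be the probabilities, given the training set, that a classifier upgrades or downgrades a new object.

**Theorem 11** (Errors along the Pareto set) *Let $z$ be Gaussian, let $k=o(p)$, and let the weights and the norm be arbitrary. For all $\eta>0$ and $\Lambda_0\ge1$,*

$$\lim_{p\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\sup\Big\{\Big|\frac npU-\sigma_*\Psi(-\kappa\Lambda)\Big|+\Big|\frac npD-\sigma_*\Psi(\kappa\Lambda)\Big|\Big\}>\eta\Big)=0.$$

*The supremum is over all translations by $|\Lambda|\le\Lambda_0$ of all optimal solutions of (2).*

The proof is given in Appendix A.8.

Up to the normalization and orientation of its axes, this is the limit of the DU curve of Carrizosa and Martin-Barragan (2011) on test data. At $\Lambda=0$ it gives $U+D\approx0.5005\,p/n$, in agreement with the binary value recalled in Sect. 2.

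## 6 Illustrative examples

**Example 12** Let $x$ be Gaussian and let the ranks be equally frequent. With $j=\min(c,R-c)$, the usual estimates for normal quantiles give

$$q_c\asymp jR^{-2}\sqrt{\log(R/j)}.$$

Write $p=\lambda R^2/\sqrt{\log R}$ and let $R\to\infty$. If $\lambda\to0$, then $(p+k)q_1\to0$, so by Theorem 7(i) the first threshold is free with probability tending to one. On the other hand, $j\log(R/j)$ is concave in $j$, and hence at least a constant times $\log R$ for $1\le j\le R/2$. Thus $pq_c$ is at least a constant times $\lambda\sqrt j$. If $\lambda\to\infty$, Theorem 7(ii) gives $\mathbb P(F=0)\to1$. The transition therefore has order $R^2/\sqrt{\log R}$, and it is decided at the two ends of the scale.

Table 1 evaluates the lower bound of Theorem 7(i) in this model for small sizes.

**Table 1** Lower bounds on the expected number of free thresholds

| | $p=6$ | $p=13$ | $p=32$ |
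|---|---|---|---|
| $R=5$ | 0.33 | 0.05 | 0.0005 |
| $R=10$ | 1.92 | 0.96 | 0.19 |

**Example 13** In the setting of Theorem 11, as $\Lambda$ goes from $-1$ to $1$, the upgrading error falls from $0.5\,p/n$ to about $0.099\,p/n$. The downgrading error does the reverse. Suppose that the two errors cost $C_U$ and $C_D$. The limiting cost is proportional to $C_U\Psi(-\kappa\Lambda)+C_D\Psi(\kappa\Lambda)$. Since $\Psi'=\Phi$, it is minimized at

$$\Lambda=\frac1\kappa\,\Phi^{-1}\Big(\frac{C_U}{C_U+C_D}\Big).$$

This lies in the range allowed in (1) exactly when the costs differ by a factor below $\Phi(\kappa)/\Phi(-\kappa)\approx2.82$. For larger ratios, every Pareto-optimal classifier is beaten by a translation that misranks some training objects.

## 7 Conclusions

In the model studied here, one translation parameter describes the whole Pareto set only when the predictors are numerous enough to pin every threshold. The number required is, up to absolute constants, a coupon collector's time. For Gaussian predictors and equal weights, the limit law at the transition is explicit.

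The results concern separable data, assume that $z$ is independent of the score, and let $n$ grow first. We have not quantified how large $n$ must be, nor treated soft margins. The constant $\varepsilon$ produced by our proof is very small, and its best value over all distributions remains open.

## Appendix: Proofs of the results

### A.1 Proof of Proposition 3

(i) The region $\Omega_L=\{a\le L(1+|z|)\}$ has finite intensity. Points outside it satisfy $a\pm v^\top z>L$ whenever $|v|\le L$. So on bounded sets each $A_c^\pm$ is a minimum of finitely many affine functions. The function $h=\min_ch_c$ is concave and locally polyhedral, and $h(0)>0$.

The marks $z_i$ on each side are almost surely dense in the support of $\nu$. Hence finitely many differences $z_i-z_j$, with $i$ on side $(1,1)$ and $j$ on side $(1,-1)$, have $0$ in the interior of their convex hull. Thus $h(v)\to-\infty$ as $|v|\to\infty$, and the optimum is attained.

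Two genericity properties hold almost surely.

- No $d+1$ constraints are active together. Indeed, their linear forms in $(v,b,t)$ are dependent, whereas the corresponding $a_i$ have a joint density given the marks.
- For any $l$ points meeting $j$ blocks, consider $w\mapsto\sum w_iz_i$ on the vectors $w\in\mathbb R^l$ with zero sum in each block. This map has rank $\min(l-j,p-1)$, because $\nu$ has a density.

Take optimal multipliers $\alpha_i\ge0$. They satisfy $\sum\alpha_i=1$, $\sum\alpha_iy_iz_i=0$, and $\sum_{c_i=c}\alpha_iy_i=0$ for each $c$. On their support the map above is not injective, so it is onto. The constraints in the support are active at every optimum. The difference of two optima therefore satisfies $\Delta v^\top z_i=\Delta b_{c_i}$ on the support. So $\Delta v$ is orthogonal to the range of the map, and $\Delta v=0$.

It follows that $(\hat v,\hat b,\hat t)$ is the unique lexicographic maximizer of $(t,\sum_cb_c)$. It is a vertex, and so has exactly $d$ active constraints. Every block contributes at least one, and a block with $h_c(\hat v)=2\hat t$ contributes at least two. There are thus at most $d-k=p$ such blocks.

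(ii) For each $c$, map an object of rank $c+1$ to $(c,1,N(s-\tau_c),z)$, and an object of rank $c$ to $(c,-1,N(\tau_c-s),z)$. Fix $L$, and fix $\delta>0$ smaller than half of every distance between cut points.

The expected number of resulting points in $\Omega_L$ with $a>N\delta$ is $O(\mathbb E(L(1+|z|)-N\delta)_+)$, which tends to zero. Each object gives at most one point with $a\le N\delta$. These points have intensity

$$q_c\frac{f(\tau_c+ya/N)}{f(\tau_c)}\,\mathbf 1\{a\le N\delta\}\,da\,\nu(dz).\tag{7}$$

By dominated convergence, (7) tends to the intensity of $\Pi$ in total variation on $\Omega_L$. By the Poisson approximation of the binomial law, the processes on $\Omega_L$ converge in total variation as well.

Letting $L$ grow slowly with $n$, we obtain a coupling with the following property. On any fixed ball of values of $v$, with probability tending to one, the sample and $\Pi$ have the same functions $A_c^\pm$. In particular, $g_c((N,v))=h_c(v)$ there. Choose the ball so large that, outside an event of arbitrarily small probability, $h<0$ on its boundary.

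Problem (2) amounts to maximizing $\min_cg_c(\omega)/\|\omega\|$ over the convex cone $\{\min_cg_c>0\}$. This cone contains $(N,0)$ and excludes the origin. Its section at $\omega_1=N$ lies inside the ball, by convexity. The cone contains no vector with $\omega_1\le0$: otherwise it would contain a nonzero vector with $\omega_1=0$, and the section would be unbounded.

We must therefore maximize $h(v)/\|(N,v)\|$ over the ball. By (i) and local polyhedrality, $h(v)\le h(\hat v)-\gamma_0|v-\hat v|$ for some random $\gamma_0>0$. Also,

$$\|(N,v)\|=\|(N,\hat v)\|\big(1+O(|v-\hat v|/N)\big).$$

For large $n$, the unique maximizer is thus $\hat v$. Substitution into the constraints of (2) gives the thresholds. ∎

### A.2 Proof of Lemma 4

Call a set of $d$ points a *basis* if its constraints alone have a unique lexicographic maximizer of $(t,\sum b_c)$, at which all $d$ are active. By A.1 and convexity, $\Pi$ almost surely contains exactly one basis whose maximizer violates no constraint. This basis is the active set at $(\hat v,\hat b,\hat t)$.

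To each basis associate the positive number $u=\sum_cq_cm(v,t;b_c)$, evaluated at its maximizer. Restrict the $d$-fold product of the intensity measure to bases, divide by $d!$, and let $\Xi$ be the image of this measure under $u$. The multivariate Mecke equation (Last and Penrose 2017, Theorem 4.4) gives

$$\mathbb P(M\in du)=e^{-u}\,\Xi(du).$$

Multiplying all the $a_i$ by $r>0$ preserves bases, multiplies $u$ by $r$, and multiplies the product measure by $r^d$. Hence $\Xi((0,u])$ is proportional to $u^d$. ∎

### A.3 Proof of Lemma 5

If all blocks in $J$ are free, then $\hat v$ is a local, hence global, maximizer of $\min_{c\notin J}h_c$. So $(\hat v,\hat t)=(v^J,t^J)$. Conversely, if $h_c(v^J)>2t^J$ for all $c\in J$, then $(v^J,t^J)$ is optimal for the full program and these blocks are free. Independence of the blocks now gives (4).

Fix $v$ and put $G_\pm(x)=\mathbb E(x\mp v^\top z)_+$. The variables $A_c^\pm=A_c^\pm(v)$ are independent, with $\mathbb P(A_c^\pm>x)=e^{-q_cG_\pm(x)}$. Also $m(v,t;b)=G_+(t+b)+G_-(t-b)$. Conditioning on $A_c^+=t+b$ gives (5).

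The event $h_c(v)>2t$ occurs exactly when some $b$ satisfies $A_c^+>t+b$ and $A_c^->t-b$. Choosing a minimizer of $m$ gives the lower bound in (6). The same event implies

$$q_cG_+(A_c^+)+q_cG_-(A_c^-)\ge q_cm_*(v,t).$$

The two terms on the left are independent standard exponentials, which gives the upper bound. ∎

### A.4 Proof of Lemma 6

The function $|v|_\nu=\mathbb E|v^\top z|$ is a norm. Let $K$ be its unit ball. Since $\mathbb Ez=0$, we have $|b|\le\mathbb E|v^\top z-b|$. So, for $t\ge0$,

$$m_*(v,t)\ge\min_b\mathbb E|v^\top z-b|\ge|v|_\nu/2.$$

It suffices to bound $\mathbb P(|\hat v|_\nu\le\varepsilon_0p)$. Take $B=2^{70}$ and $\varepsilon_0=1/(16B)$. We show that on this event $|\hat v^\top z_i|$ must be large at many points, and then that this is unlikely for any vector of small norm.

By Lemma 4, $\mathbb P(M<p/2)\le e^{p/2}2^{-p}\le e^{-p/6}$. Suppose that $M\ge p/2$ and $|\hat v|_\nu\le\varepsilon_0p$, and put $x_{c,y}=(\hat t+y\hat b_c)_+$. From

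$$m(\hat v,\hat t;\hat b_c)\le x_{c,1}+x_{c,-1}+|\hat v|_\nu$$

we get $\sum_{c,y}q_cx_{c,y}\ge p/4$. Consequently,

$$\sum_{c,y}q_c(x_{c,y}-p/16)_+\ge p/8.\tag{8}$$

By feasibility, every point on side $(c,y)$ with $a_i\le x_{c,y}-p/16$ satisfies $|\hat v^\top z_i|\ge p/16$.

For a Poisson counting process $\mathcal N$ of rate $q$, the process $\exp(0.6qx-\mathcal N(x))$ is a supermartingale, because $0.6<1-e^{-1}$. Hence

$$\xi=\sup_{x\ge0}\big(0.6qx-\mathcal N(x)\big)\quad\text{satisfies}\quad\mathbb P(\xi>u)\le e^{-u}.\tag{9}$$

In particular $\mathbb Ee^{\xi/2}\le2$. The sum of these variables over the $2k$ sides therefore exceeds $p/80$ with probability at most $4^ke^{-p/160}$.

Outside that event, (8) provides at least $0.6p/8-p/80=p/16$ points. So there are $j=\lceil p/16\rceil$ points, forming initial segments of the sides in the order of $a$, and a vector $w=\hat v/(\varepsilon_0p)\in K$ with $|w^\top z_i|\ge B$ at all of them.

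There are at most $2^j4^k$ choices for the lengths of the segments. Fix one. Its $j$ marks are independent with law $\nu$. Call $u\in2K$ *heavy* if $|u^\top z_i|\ge B/2$ for at least half of these marks. By Markov's inequality and a union bound, a fixed $u\in2K$ is heavy with probability at most $2^j(4/B)^{j/2}$.

If $w$ exists, then for each $u\in K$ at least one of $u$ and $u+w$ is heavy. The heavy vectors then have volume at least $\frac12\operatorname{vol}K$. Since $\operatorname{vol}(2K)=2^{p-1}\operatorname{vol}K$, Fubini's theorem and Markov's inequality bound the probability of this by $2^p(16/B)^{j/2}$.

Summing over the choices of lengths gives at most $4^k2^p(64/B)^{j/2}\le4^k2^{-p}$. Each of the three exceptional probabilities is at most $4^ke^{-p/160}$. ∎

### A.5 Proof of Theorem 7

(i) Write $m_*^c=m_*(v^{\{c\}},t^{\{c\}})$. Lemma 4, applied without block $c$, gives

$$(1-q_c)\,m_*^c\le\Gamma,\tag{10}$$

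where $\Gamma$ is a Gamma variable of shape $d-1$. By (4) and (6),

$$\mathbb P(c\text{ is free})\ge\mathbb Ee^{-q_c\Gamma/(1-q_c)}=(1-q_c)^{d-1}.$$

The solution without block $c$ is distributed as the solution for the renormalized weights, multiplied by $1/(1-q_c)\ge1$. Since $m_*$ is positively homogeneous, Lemma 6 applies to $m_*^c$. Using $(1+u)e^{-u}\le2e^{-u/2}$, we obtain

$$\mathbb P(c\text{ is free})\le3\cdot4^ke^{-p/160}+2e^{-\varepsilon_0pq_c/4}.$$

For $p\ge500k$ the first term is at most $3e^{-p/320}$. We may take $\varepsilon=\varepsilon_0/4$.

(ii) If $\sum_ce^{-\varepsilon pq_c}\to0$, then $p/k\to\infty$ because $\min_cq_c\le1/k$. Part (i) and a union bound give $\mathbb P(F=0)\to1$.

Now suppose that $\sum_ce^{-dq_c}\to\infty$, so that $k,d\to\infty$. Put $u=d+d^{3/4}$ and $\mathcal J=\{c:q_c\le d^{-3/4}\}$. The indices outside $\mathcal J$ contribute at most $de^{-d^{1/4}}$ to the sum. Therefore

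$$S=\sum_{c\in\mathcal J}e^{-q_cu}\ge e^{-1}\sum_{c\in\mathcal J}e^{-dq_c}\to\infty.$$

Consider

$$X=\mathbf 1\{m_*(\hat v,\hat t)\le u\}\sum_{c\in\mathcal J}\mathbf 1\{c\text{ is free}\}\,\frac{e^{-q_cu}}{\pi_c(\hat v,\hat t)}.$$

By (6), each block contributes at most one to $X$. By (10) and Chebyshev's inequality, $\mathbb P(m_*^c\le u)\to1$ uniformly in $c\in\mathcal J$. Applying (4) to single blocks and to pairs gives

$$\mathbb EX=(1-o(1))S,\qquad\mathbb EX^2\le S+S^2.$$

Hence $\mathbb P(F>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$. ∎

### A.6 Proof of Lemma 9

Divide all the $a_i$ and all the variables by $p$. Each side of block $c$ now has rate $\mu_c=pq_c$, and $M=\sum_c\mu_cm(\hat v,\hat t;\hat b_c)$ is unchanged. The function $m$ depends on $v$ only through $\sigma=|v|$, and

$$m(\sigma,t;0)=2\sigma\Psi(t/\sigma),\qquad m(\sigma,t;b)-m(\sigma,t;0)=\int_0^{|b|}\mathbb P(|t+\sigma Z|\le u)\,du.\tag{11}$$

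So $m_*=m(\sigma,t;0)$. Write $\hat\sigma=|\hat v|$. Since $M/p\to1$ in probability and $M\ge2p\hat\sigma\Psi(0)$, we have $\hat\sigma\le2$ with probability tending to one.

Below, $\sigma\in[0,2]$, the level $t\in[1/4,1]$ is deterministic, and $C$ denotes absolute constants.

*Step 1: Gaussian comparison.* We use the following theorem (Gordon 1988; Thrampoulidis et al. 2014, Theorem II.1 and inequality (21)). Let the matrix $X$ and the vectors $\zeta,\zeta'$ have independent standard normal entries. For compact sets $\mathcal V,\mathcal A$ and continuous $\psi$, put

$$V_1=\min_{v\in\mathcal V}\max_{\alpha\in\mathcal A}\{\alpha^\top Xv+\psi(v,\alpha)\},$$

$$V_2=\min_{v\in\mathcal V}\max_{\alpha\in\mathcal A}\{|v|\,\alpha^\top\zeta+|\alpha|\,v^\top\zeta'+\psi(v,\alpha)\}.$$

Then $\mathbb P(V_1<r)\le2\mathbb P(V_2\le r)$ for all $r$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(V_1>r)\le2\mathbb P(V_2\ge r)$. We use both inequalities with $r\downarrow0$. The first remains valid with an additional bounded minimization variable $b$ entering only $\psi$: apply it to $(v,\delta b)$ and let $\delta\to0$.

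Attach an independent standard normal $\zeta_i$ to each point. Let $\chi^2$ be an independent chi-square variable with $p-1$ degrees of freedom, and put

$$Q_c(\sigma,t,b_c)=\sum_{c_i=c}(t+y_ib_c-a_i+\sigma\zeta_i)_+^2,\qquad Q=\sum_cQ_c.$$

We claim that, for every closed $\mathcal S\subset[0,2]\times\mathbb R^k$,

$$\mathbb P\big(\exists\text{ feasible }(v,b,t)\text{ with }(|v|,b)\in\mathcal S\big)\le2\,\mathbb P\big(\exists(\sigma,b)\in\mathcal S:Q\le\sigma^2\chi^2\big),\tag{12}$$

and that

$$\mathbb P(\hat t<t)\le2\,\mathbb P\big(Q(\sigma_*,t,b)>\sigma_*^2\chi^2\ \ \forall b\big).\tag{13}$$

To see this, condition on the $(c_i,y_i,a_i)$ and retain finitely many points. Let $X$ have rows $-y_iz_i^\top$, and let $\chi=|\zeta'|$.

For (12), first let $\mathcal S$ be compact. Take $\mathcal A=\{\alpha\ge0:|\alpha|\le1\}$ and $\psi=\sum\alpha_i(t+y_ib_{c_i}-a_i)$. Feasibility implies $V_1\le0$. In turn, $V_2\le0$ implies that the retained part of $Q$ is at most $\sigma^2\chi^2$ somewhere in $\mathcal S$. Let the retained set increase, use compactness, and finally exhaust a general $\mathcal S$ by compact sets.

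For (13), take $\mathcal V=\{|v|\le\sigma_*\}$ and add to $\mathcal A$ the equations $\sum_{c_i=c}\alpha_iy_i=0$. Then $\psi$ does not depend on $b$. By Farkas' lemma, $V_1\le0$ exactly when the retained constraints are feasible for some $v\in\mathcal V$ and some $b$. If $\hat t<t$, this fails for some finite set of points, by compactness. If $Q(\sigma_*,t,b)\le\sigma_*^2\chi^2$ for some $b$, then $v=-\sigma_*\zeta'/|\zeta'|$ shows that $V_2\le0$. This proves (13).

*Step 2: a uniform lower bound on $Q$.* The mean of $Q(\sigma,t,0)$ is $pH(\sigma,t)$, where

$$H(\sigma,t)=\tfrac23\,\mathbb E(t+\sigma Z)_+^3.$$

Put $W(x)=H(1,x)$. A direct calculation gives

$$xW'(x)-W(x)=\tfrac43\big(x^3\Phi(x)-(1-x^2)\varphi(x)\big).$$

The left side increases strictly on $x>0$, from a negative value to infinity. So $\kappa$ is well defined and is the unique maximizer of $x/W(x)$. Also $W(\kappa)=2\Psi(\kappa)$, so the maximum is $t_*$. By homogeneity,

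$$H(\sigma,t_*)\ge\sigma^2,\quad\text{with equality exactly at }\sigma=\sigma_*.\tag{14}$$

Write $r_i=t-a_i+\sigma\zeta_i$, $S_c(\sigma)=2\sum_{c_i=c}y_i(r_i)_+$ and $\bar S_c=\sup_\sigma|S_c(\sigma)|$. Both $S_c$ and $Q(\sigma,t,0)-pH(\sigma,t)$ are centered Poisson sums, as are their derivatives in $\sigma$. Bound each supremum by the absolute value at $0$ plus the integral of the absolute derivative. The moment formulas for Poisson sums give

$$\sup_\sigma|Q(\sigma,t,0)-pH(\sigma,t)|=O_{\mathbb P}(\sqrt p),\quad\mathbb E\bar S_c^2\le C\mu_c,\quad\mathbb E\bar S_c^4\le C(\mu_c+\mu_c^2).\tag{15}$$

For scalar $b$, put $\ell(b)=\min(b^2,|b|)$ and $\Delta_c(\sigma,b)=Q_c(\sigma,t,b)-Q_c(\sigma,t,0)$. We claim that

$$\Delta_c(\sigma,b)\ge\mu_c\ell(b)/64-Y_c\qquad\forall\sigma,b,\tag{16}$$

where $Y_c\ge0$ and $\mathbb EY_c\le C$, and also $\mathbb EY_c^2\le C$ if $\mu_c\ge1$.

On each side of block $c$, count the points with $a_i\le1/4$ and $\zeta_i\ge0$. These points have $r_i\ge0$. Let $n_c$ be the smaller of the two counts. Expanding the square for those on the side with the sign of $b$, and using convexity for all other points, gives $\Delta_c\ge bS_c+n_cb^2$. If $n_c\ge\mu_c/16$, it follows that

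$$\Delta_c\ge\mu_cb^2/32-8\bar S_c^2/\mu_c.$$

The event $n_c<\mu_c/16$ has probability at most $2e^{-\mu_c/64}$. On it, use the points on the side with the sign of $b$ that have $a_i\le|b|$ and $\zeta_i\ge0$. Each contributes at least $1/16$ to $Q_c(\sigma,t,b)$. By (9) there are at least $0.3\mu_c|b|-\xi_c$ of them, simultaneously for all $b$, where $\mathbb P(\xi_c>u)\le2e^{-u}$. Moreover,

$$Q_c(\sigma,t,0)\le\bar Q_c=\sum_{c_i=c}(1-a_i+2|\zeta_i|)_+^2,\qquad\mathbb E\bar Q_c^4\le C(1+\mu_c)^4.$$

So (16) holds with

$$Y_c=8\bar S_c^2/\mu_c+\xi_c+\bar Q_c\mathbf 1\{n_c<\mu_c/16\}.$$

The moment bounds follow from (15) and the Cauchy–Schwarz inequality.

*Step 3: proof of (i).* By (15) and (16), uniformly in $\sigma$ and $b$,

$$\frac{Q-\sigma^2\chi^2}p\ge H(\sigma,t)-\sigma^2+\frac1{64}\sum_cq_c\ell(b_c)-o_{\mathbb P}(1).\tag{17}$$

Fix a small $\delta>0$. Since $H(\sigma_*,t_*-\delta)<\sigma_*^2$, taking $b=0$ in (13) shows that $\hat t\ge t_*-\delta$ with probability tending to one. By (12), (14) and (17), also $\hat t\le t_*+\delta$ with probability tending to one.

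Next fix $\eta>0$, and let $\mathcal S$ be the set where $|\sigma-\sigma_*|\ge\eta$ or $\sum q_c\ell(b_c)\ge\eta$. For $\delta$ small enough and $t=t_*-\delta$, the deterministic part of the right side of (17) has a positive lower bound on $\mathcal S$. Every optimal $(\hat v,b)$ is feasible at any level below $\hat t$. So (12) gives $\hat\sigma\to\sigma_*$ and $\sum q_c\ell(b_c)\to0$, uniformly over the optimal $b$. Finally,

$$\sum q_c|b_c|\le\sum q_c\ell(b_c)+\Big(\sum q_c\ell(b_c)\Big)^{1/2}.$$

*Step 4: proof of (ii).* Now $\mu_c=\mu=p/k\to\infty$ and $\sqrt p=o(k)$. Put

$$e(b)=m(\sigma_*,t_*;b)-m(\sigma_*,t_*;0),\qquad\gamma=\varphi(\kappa)/\sigma_*.$$

By (11), $e(b)\asymp\ell(b)$, and $e(b)\sim\gamma b^2$ as $b\to0$. The same formula shows that, as $(\sigma,t)\to(\sigma_*,t_*)$,

$$m(\sigma,t;b)-m(\sigma,t;0)=(1+o(1))\,e(b)\quad\text{uniformly in }b.\tag{18}$$

We determine the limit of $\bar e=(\mu/k)\sum_ce(\hat b_c)$ by perturbing $Q$ with a multiple of $e$.

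By (i), there are deterministic closed intervals $\Sigma_p$, centered at $\sigma_*$ and shrinking to it, that contain $\hat\sigma$ with probability tending to one. Let $t\to t_*$, and fix $\eta$ of either sign with $|\eta|e\le\ell/128$. Define

$$T_c=\inf\{\Delta_c(\sigma,b)+\eta\mu e(b):\sigma\in\Sigma_p,\ b\in\mathbb R\}.$$

By (16), $-Y_c\le T_c\le0$. Writing $b=u/\sqrt\mu$, the infimum may be restricted to $\ell(u)\le128Y_c$, a range that is bounded in probability.

The remainder $\Delta_c-bS_c(\sigma)$ lies between $b^2\#\{r_i\ge|b|\}$ and $b^2\#\{r_i\ge-|b|\}$, the counts being over block $c$. Both counts are $\mu(1+o_{\mathbb P}(1))$, uniformly for $\sigma\in\Sigma_p$ and bounded $u$. Indeed, they are sandwiched between two Poisson counts whose means are asymptotic to $\mu\,m(\sigma_*,t_*;0)=\mu$.

The derivative bound behind (15) gives $S_c(\sigma)-S_c(\sigma_*)=o_{\mathbb P}(\sqrt\mu)$ uniformly on $\Sigma_p$. By the central limit theorem, $S_c(\sigma_*)/\sqrt\mu$ is asymptotically normal with variance $4H(\sigma_*,t_*)=4\sigma_*^2$. Thus $T_c$ converges in distribution to

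$$\min_u\{2\sigma_*Zu+(1+\eta\gamma)u^2\}=-\frac{\sigma_*^2Z^2}{1+\eta\gamma}.$$

The $T_c$ are independent, identically distributed and bounded in $L^2$. Hence

$$\frac1k\sum_cT_c\to-\frac{\sigma_*^2}{1+\eta\gamma}\quad\text{in probability}.\tag{19}$$

The same argument applies with $\{\sigma_*\}$ in place of $\Sigma_p$.

Fix $\delta\in(0,1)$ and choose

$$t=t_*+\frac{(1-\delta)\sigma_*^2}{\mu\,\partial_tH(\sigma_*,t_*)}.$$

Then $p(H(\sigma,t)-H(\sigma,t_*))=(1-\delta+o(1))\sigma_*^2k$ uniformly on $\Sigma_p$. By (14), (15) and (19) with $\eta=0$,

$$\inf_bQ(\sigma_*,t,b)-\sigma_*^2\chi^2=-\delta\sigma_*^2k+o_{\mathbb P}(k).$$

So (13) gives $\hat t\ge t$ with probability tending to one. For general $\eta$, the same three formulas give, uniformly in $\sigma\in\Sigma_p$ and $b$,

$$\frac{Q-\sigma^2\chi^2}k\ge\sigma_*^2\Big(\frac{\eta\gamma}{1+\eta\gamma}-\delta\Big)-\eta\,\frac\mu k\sum_ce(b_c)-o_{\mathbb P}(1).$$

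By (12), with probability tending to one,

$$\eta\bar e\ge\sigma_*^2\Big(\frac{\eta\gamma}{1+\eta\gamma}-2\delta\Big).$$

Let $\delta\downarrow0$, and then let $\eta\to0$ through each sign. This yields $\bar e\to\sigma_*^2\gamma=\sigma_*\varphi(\kappa)$ in probability. Finally, Lemma 4 and (18) give

$$\mu+1+o_{\mathbb P}(1)=M/k=\mu\,m_*(\hat v,\hat t)+\sigma_*\varphi(\kappa)+o_{\mathbb P}(1).$$

In the original units, this is (ii). ∎

### A.7 Proof of Theorem 10

Keep the units of A.6, in which $\mu$ replaces $q_c$ in (5). Substitute $b=u/\sqrt\mu$ and use (18). Since $\mu\ell(u/\sqrt\mu)\ge\ell(u)$ for $\mu\ge1$, dominated convergence gives

$$\pi_1(v,t)=(1+o(1))\,\Phi(\kappa)\sqrt{\pi\mu/\gamma}\;e^{-\mu m_*(v,t)}$$

as $\mu\to\infty$ and $(|v|,t)\to(\sigma_*,t_*)$.

The hypothesis implies $k=o(p)$, $p=o(k^2)$ and $k\sqrt\mu\,e^{-\mu}\to e^{-x}$. By Lemma 9,

$$k\,\pi_1(\hat v,\hat t)\to\lambda:=K_0e^{-x}\quad\text{in probability}.$$

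Fix $j$ and a set $J$ of $j$ blocks. After a change of scale, deleting $J$ gives the model with $k-j$ equal weights. That model satisfies the same hypothesis, because $p/(k-j)-p/k\to0$. Hence $k\pi_1(v^J,t^J)\to\lambda$ in probability as well.

Let $X=F\,\mathbf 1\{k\pi_1(\hat v,\hat t)\le\lambda+1\}$, so that $\mathbb P(X\ne F)\to0$. By (4) and bounded convergence,

$$\mathbb E[X(X-1)\cdots(X-j+1)]=\frac{k!}{(k-j)!}\,\mathbb E\big[\pi_1(v^J,t^J)^j;\ k\pi_1(v^J,t^J)\le\lambda+1\big]\to\lambda^j.$$

Convergence of all factorial moments gives the Poisson limit. ∎

### A.8 Proof of Theorem 11

Return to the original units and use the coupling of Proposition 3. Under the translation by $\Lambda$, a new object of rank $c\le k$ is upgraded exactly when

$$N(\tau_c-s)\le\hat v^\top z-b_c-\Lambda\hat t.$$

For bounded parameters, these events lie in a fixed region $\Omega_L$. The convergence of intensities proved in A.1 therefore shows that, as $n\to\infty$,

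$$nU\to\sum_cq_c\,\mathbb E_z(\hat v^\top z-b_c-\Lambda\hat t)_+$$

in probability, uniformly over the optimal $b$ and $|\Lambda|\le\Lambda_0$. This limit differs from $|\hat v|\,\Psi(-\Lambda\hat t/|\hat v|)$ by at most $\sum_cq_c|b_c|$. Divide by $p$ and apply Lemma 9(i).

Likewise, $nD$ tends to $\sum_cq_c\mathbb E_z(b_c+\Lambda\hat t-\hat v^\top z)_+$, and the same argument applies. ∎
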